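# The Rate-Distortion Function of Learning Well-Conditioned Gaussian Markov Graphs at Edge Weight $1/\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the exact constant, the minimax number of samples needed to learn the graph of a well-conditioned Gaussian Markov network up to edit distance, when the edge weights are of order $1/\sqrt d$. The networks have $p$ nodes and degree at most $d$, where $d\to\infty$ and $d=p^{o(1)}$. Their precision matrices have unit diagonal, least eigenvalue at least a constant $\eta>0$, bounded sparse eigenvalues, and edge weights of magnitude between $\lambda\sim a/\sqrt d$ and a constant multiple of $\lambda$. For edit distance $Dpd/2$, with fixed $0<D<1$, the answer is
$$\left(\frac{(1+\sqrt{1-4a^2D})^2}{2a^2}+o(1)\right)d\log p\qquad\text{if }D<\frac{(1-\eta)^2}{4a^2},$$
and a strong converse holds. Above this critical distortion, which corresponds to the Ramanujan bound, $o(d\log p)$ samples suffice. Approximate recovery is then cheaper than exact recovery by an unbounded factor. The upper bound uses exhaustive search. It rests on an Alon–Boppana type inequality for the unlearned edges of an arbitrary network in the class.

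## 1 Introduction

A Gaussian Markov network records the conditional independences of a random vector in the zero pattern of its precision matrix. Anyone estimating this pattern from data would accept some wrong edges in return for a large saving in samples. The exchange between the two is the rate-distortion function of graphical model selection.

Das, Netrapalli, Sanghavi and Vishwanath [1] set the goal of finding this function. For graphs of degree $d$ and edit distance $s$, they proved strong converses of order $(d-O(s/p))\log p$, and took them as evidence that distortion saves little. Their Gaussian ensemble consists of random regular graphs with edge weight $\lambda<1/(4\sqrt d)$. The restriction on $\lambda$ is there to make the precision matrix positive definite, through Friedman's eigenvalue theorem [2].

We compute the function for well-conditioned networks with weights of order $1/\sqrt d$ and growing, subpolynomial degree. The restriction on $\lambda$ turns out to reflect a phase transition. Positive definiteness allows a random regular graph with weight $\lambda$ to have degree at most about $1/(4\lambda^2)$. Much denser networks exist. We prove that their surplus edges are always compressible, and can be learned from $o(d\log p)$ samples even while the other edges remain unknown. Below the transition, the hardest networks are random regular graphs whose degree is matched to the allowed distortion.

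### 1.1 Related Work

For exact recovery, Wang, Wainwright and Ramchandran [3] proved that order $\lambda^{-2}\log p$ samples are necessary. Misra, Vuffray and Lokhov [4] proved that $O(d\lambda^{-2}\log p)$ suffice without any conditioning assumption. Kelner, Koehler, Meka and Moitra [5] found the optimal order for attractive models. For approximate recovery, lower bounds appear in [1], in [6] for Gaussian models on Erdős–Rényi graphs, and in Scarlett and Cevher [7] for Ising models. None of these determines the dependence on the distortion. Our converse exhibits an all-or-nothing effect of the kind known in sparse regression [8] and for hidden graphs with independently observed edge weights [9].

The upper bound adapts several existing ideas. The spectral obstruction goes back to the Alon–Boppana bound [10]; see [11] for a weighted version. Lemma 5 is a deterministic counterpart of the matrix Dyson equation of random matrix theory [12], [13]. Describing edges by short paths in a much sparser graph is the idea behind combinatorial cost [14]. Our decoder uses the score matching loss [15] and an energy-increment stopping rule, as in regularity lemmas [16].

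### 1.2 Summary of Results

Table 1 compares the bounds at $\lambda\sim a/\sqrt d$ and $s=Dpd/2$, with $d\to\infty$ and $d=p^{o(1)}$. Our entries concern the well-conditioned class of Section 2, and $D_*=(1-\eta)^2/(4a^2)$. The earlier entries were stated for larger classes or for particular ensembles.

**Table 1: Number of samples at edge weight $a/\sqrt d$**

| Source | Range | Necessary | Sufficient |
|---|---|---|---|
| [3], [4] | exact recovery | $\Omega(d\log p)$ | $O(d^2\log p)$ |
| [1] | $a<\frac14$, $D<\frac14$ | $\sim\frac{1-2D}{-2\log(1-4a)}\,d\log p$ | not given |
| **Theorem 1** | $0<D<\min(1,D_*)$ | $\sim\frac{(1+\sqrt{1-4a^2D})^2}{2a^2}\,d\log p$ | the same |
| **Theorem 1** | $D_*<D<1$ | not given | $o(d\log p)$ |

Section 2 fixes the model and Section 3 states the main theorem. Section 4 constructs the hard ensemble. Section 5 gives the spectral inequality, and Section 6 turns it into a decoder. Section 7 discusses the result. All proofs are in the appendix.

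## 2 Preliminaries

Logarithms are natural. Fix $a>0$, $\eta\in(0,1)$ and $b\ge2$. Graphs and matrices are sequences indexed by $p\to\infty$, and throughout
$$d\to\infty,\qquad \log d=o(\log p),\qquad \lambda\sqrt d\to a. \tag{1}$$

**Gaussian Graphical Model.** Let $X\sim N(0,\Sigma)$ and $\Theta=\Sigma^{-1}$. The graph $G$ joins $i\ne j$ when $\Theta_{ij}\ne0$. The class $\mathcal K$ consists of all symmetric $p\times p$ matrices $\Theta$ with the following properties.

- **(K1)** The diagonal entries equal 1, the degree of $G$ is at most $d$, and $\lambda\le|\Theta_{ij}|\le b\lambda$ on edges.
- **(K2)** We have $v^T\Theta v\ge\eta\|v\|^2$ for all $v$, and $v^T\Theta v\le b\|v\|^2$ for all $v$ with at most $\sqrt p$ nonzero entries.

The upper bound in (K2) is restricted because a $d$-regular graph with positive weights gives one eigenvalue of order $\sqrt d$.

We write $\|A\|$ for the operator norm, and
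$$\langle A,B\rangle=\tfrac1p\operatorname{tr}(AB^T),\qquad |A|^2=\langle A,A\rangle,\qquad |A|_\Sigma^2=\langle A\Sigma,A\rangle .$$
A vector is *sparse* if it has $p^{o(1)}$ nonzero entries. Put $R=\lfloor(\log p/\log d)^{1/5}\rfloor$, so that $R\to\infty$ and $d^{O(R^2)}=p^{o(1)}$.

**Lemma 1.** *(a) Let $\Theta$ have degree at most $d$ and satisfy (K2). Put $T=I-\Theta/b$ and $q=1-\eta/b$. For sparse $v$, fixed $\ell$ and large $p$,*
$$\|Tv\|\le q\|v\|,\qquad v^T\Sigma v\ge\frac{\|v\|^2}{b},\qquad \Big\|\Sigma v-\frac1b\sum_{m<\ell}T^mv\Big\|\le\frac{q^\ell}{\eta}\|v\|.$$

*(b) Let $\hat\rho$ be the average of $n$ independent copies of the product of two jointly Gaussian standard variables with correlation $\rho$. Then*
$$P(|\hat\rho-\rho|\ge t)\le2\exp\left(-\frac{nt^2}{2(1+\rho^2+2t)}\right).$$

In particular, when $n\asymp d\log p$, the empirical variances and covariances of any $p^{O(1)}$ prescribed linear forms of bounded variance are all accurate to $O(\lambda)$, with probability tending to one.

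### 2.1 Learning Algorithm and Error Criterion

A learning algorithm, possibly randomized, maps $n$ independent samples of $X$ to a graph $\hat G$. It may use the parameters of the class. The edit distance $\Delta(G,\hat G)$ counts the pairs that are edges of exactly one of the two graphs. Given a distortion $D\in(0,1)$, put $s=Dpd/2$ and
$$P_e^{(n)}(\Theta)=P_\Theta\big(\Delta(G,\hat G)\ge s\big).$$

## 3 The Rate-Distortion Function

Define
$$D_*=\frac{(1-\eta)^2}{4a^2},\qquad r(D)=\begin{cases}\dfrac{(1+\sqrt{1-4a^2D})^2}{2a^2},&D<D_*,\\[2mm]0,&D>D_*.\end{cases}$$

**Theorem 1.** *Assume (1). Fix $D\in(0,1)$ with $D\ne D_*$, fix $c>0$, and let $n=\lfloor cd\log p\rfloor$.*

*(a) If $c<r(D)$, there is a distribution on $\mathcal K$ under which the average error probability of every learning algorithm tends to 1. It is supported on matrices $I+\lambda A$ with $A$ an adjacency matrix.*

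*(b) If $c>r(D)$, there is a learning algorithm with $\sup_{\Theta\in\mathcal K}P_e^{(n)}(\Theta)\to0$.*

**Proof strategy for Theorem 1.** For $0<x<1/4$, let
$$g(x)=\frac{2}{1+\sqrt{1-4x}}\in(1,2),\qquad\text{so that}\qquad x=\frac{g-1}{g^2}.$$
On a random regular graph of degree $x/\lambda^2$, adjacent variables have correlation close to $-\lambda g(x)$. These correlations stand out from the noise when $n\lambda^2g(x)^2/2>\log p$. Taking $x=a^2D$ gives $r(D)=2/(a\,g(a^2D))^2$. Part (a) shows that below this threshold no positive fraction of the edges can be found.

Part (b) must handle every graph in the class, including graphs on which edge correlations cancel. We split the edges into a compressible part and a hidden part. The decoder recovers the first, and positive definiteness bounds the size of the second.

## 4 Lower Bounds for Random Regular Ensembles

Fix $0<x<\min\{a^2,(1-\eta)^2/4\}$. Put $g=g(x)$ and $k=2\lfloor x/(2\lambda^2)\rfloor$. Take independent uniform permutations $\pi_1,\dots,\pi_{k/2}$ of the nodes. The pairs $\{i,\pi_t(i)\}$ form a $k$-regular multigraph. Delete its loops and merge repeated edges to obtain $G$, with adjacency matrix $A$, and set $\Theta=I+\lambda A$.

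Since $k$ grows, we use the effective form of Friedman's theorem due to Chen, Garza-Vargas, Tropp and van Handel [17]. It gives an absolute constant $C$ with the following property for $k\ge6$. With probability at least $1-Ck^C/p$, the adjacency matrix of the multigraph has norm at most $2\sqrt{k-1}+1$ on the orthogonal complement of the constant vectors.

**Lemma 2.** *There is an event of probability $1-o(1)$ on which $\Theta\in\mathcal K$, the graph $G$ has $(1-o(1))pk/2$ edges, and, uniformly,*
$$\frac{\log\det\Theta}{p}\to\frac{g-1}2-\log g,\qquad \frac1p\sum_i(\Sigma_{ii}-g)^2\to0,\qquad \frac1p\sum_{\{i,j\}\in G}(\Sigma_{ij}+\lambda g^2)^2\to0 .$$

The hard ensemble is the law of $\Theta$ conditioned on this event.

## 5 Spectral Bounds for Arbitrary Networks

This section is deterministic. Fix a sequence $\Theta\in\mathcal K$ and a sequence of graphs $H$ of degree at most $d^{5R}$. The graph $H$ represents pairs that the decoder has already singled out.

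A graph $F$ is *small* if it has $o(pd)$ edges and maximum degree at most $d^{o(R)}$. It need not be a subgraph of $G$. A set of ordered pairs is *cheap* if, for some small $F$, all its pairs are at distance $o(R)$ in $H\cup F$. A matrix is cheap if its support is cheap.

The diagonal, $H$ and all small graphs are cheap. Cheap sets are closed under subsets, transposition, and finitely many unions and compositions. Rows of cheap matrices are sparse.

Let $\mathcal E$ be a set of ordered edges of $G$, and let $N$ be a graph. Say that $(i,j)$ and $(i',j')$ are *$N$-parallel* if $i,i'$ are equal or adjacent in $N$, and the same holds for $j,j'$. The connected components of $\mathcal E$ under this relation are its *$N$-bundles*.

**Lemma 3.** *After passing to a subsequence, there are a symmetric set $\mathcal E$ of ordered edges, disjoint from $H$, and a small graph $N$ with the following properties.*

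*(i) The ordered edges outside $\mathcal E$ form a cheap set, and every cheap set contains $o(pd)$ members of $\mathcal E$.*

*(ii) For every small $N'\supseteq N$, all but $o(pd)$ of the $N$-bundles are also $N'$-bundles.*

*(iii) If $\mathcal E_K$ is the union of the $N$-bundles of size at most $K$, then $\lim_{K\to\infty}\limsup_p\#(\mathcal E\setminus\mathcal E_K)/(pd)=0$.*

We work along this subsequence. Members of $\mathcal E$ are called *hidden*, and $N$-bundles are called *bundles*. The next lemma says that hidden edges cross bottlenecks.

**Lemma 4.** *Let $\mathcal C$ be cheap, let $m\ge1$ be fixed, and let $L\to\infty$ be integers. For all but $o(pd)$ hidden edges $(i,j)$, some set of at most $mL$ edges of $G$ meets every walk of length at most $m$ in $G$ from $j$ to $\{u:(i,u)\in\mathcal C\}$.*

Let $W$, $W_K$ and $B_\beta$ be the restrictions of $\Theta$ to $\mathcal E$, to $\mathcal E_K$ and to a bundle $\beta$, with all other entries set to zero. Define the symmetric matrices
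$$S_K=\sum_{\#\beta\le K}B_\beta\Sigma B_\beta^T,\qquad \Xi_K=W_K+S_K,\qquad Q_K=\Theta-W-S_K .$$
The matrix $S_K$ is positive semidefinite and is supported on pairs at distance at most $K$ in $N$. Each row has at most $Kd$ nonzero entries and $\ell_1$ norm $O(K)$. Hence $\|S_K\|=O(K)$, and $S_K$ and $Q_K$ are cheap for fixed $K$.

**Lemma 5.** *Fix $K$. The restriction of $\Xi_K\Sigma$ to any cheap set tends to zero in the norm $|\cdot|$. Consequently $\langle\Xi_K\Sigma,C\rangle\to0$ for every cheap $C$ with $|C|=O(1)$. Moreover, $\limsup_p|\Xi_K|_\Sigma\le ab/\sqrt\eta$.*

So, for large $K$, the matrix $Q_K$ is nearly the best cheap approximation to $\Theta$ in $|\cdot|_\Sigma$. The hidden edges bias this approximation only through $S_K$, which has too few large entries to affect the edit distance.

For a graph $\Gamma$, a *$\Gamma$-probe at $i$* is a nonzero vector with integer entries in $[-d,d]$, supported inside a $\Gamma$-connected set of at most $R$ nodes that contains $i$. Let $\Gamma_t$ join $i\neq j$ when $|\Sigma_{ij}|\ge td^{-1/4}$. An edge is *$\tau$-visible* if there are $\Gamma_3$-probes $u,v$ at its two ends such that $u^TX$ and $v^TX$ have correlation at least $\tau$.

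**Theorem 2.** *Assume (1), and let $\Theta$, $H$ and $W$ be as above.*

*(a) We have $\limsup|W|^2\le(1-\eta)^2/4$.*

*(b) Fix $\gamma\in[1,2]$. If $H$ contains all but $o(pd)$ of the $\gamma\lambda$-visible edges, then $\limsup|W|^2\le(\gamma-1)/\gamma^2$.*

The number of unordered hidden edges is at most $p|W|^2/(2\lambda^2)$. Part (a) therefore bounds it by $(D_*+o(1))pd/2$.

**Proof strategy for Theorem 2.** Put $x=|W_K|^2$, $\sigma=\langle S_K,I\rangle$ and $y=\langle S_K,\Sigma\rangle$. Lemma 5 and two applications of Cauchy–Schwarz give, in the limit, $x\le\sigma(1-\sigma)$ and $\sigma^2\le y\sigma(1-\sigma)$. The first inequality already gives the Ramanujan value $1/4$. Invisibility adds $y\le\gamma^2x$. Eliminating $\sigma$ and $y$ gives (b).

## 6 Upper Bounds for Gaussian Markov Graphs

The decoder has two stages, which use independent samples. We write $\hat\Sigma$ for the empirical second moment matrix of the current batch.

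**Stage 1: screening.** The parameters are $c_1>0$ and $\gamma>\gamma_1:=\sqrt{2/c_1}/a$. Put $\xi=(\gamma-\gamma_1)/3$ and draw $\lfloor c_1d\log p\rfloor$ samples. Let $\hat\Gamma$ join $i\ne j$ when $|\hat\Sigma_{ij}|\ge2d^{-1/4}$. Link two nodes if some $\hat\Gamma$-probes at them have empirical correlation at least $(\gamma_1+2\xi)\lambda$. Delete all links at nodes that have more than $d^{4R}$ links, and call the result $H_0$. When $D>D_*$, skip this stage and take $H_0$ empty.

**Lemma 6.** *Uniformly over $\mathcal K$, with probability tending to one, Stage 1 returns a graph containing all but $o(pd)$ of the $\gamma\lambda$-visible edges.*

**Stage 2: fitting a compressible matrix.** Fix $\epsilon\in(0,1)$ and put $\theta=\epsilon^4\eta^2/16$. For symmetric $Q$, let $Q^{[L]}$ be obtained by clipping its eigenvalues to $[-L,L]$. This is the nearest symmetric matrix to $Q$, in $|\cdot|$, among those of operator norm at most $L$.

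Given a graph $H$, a pair $(Q,L)$ with $L$ a positive integer is an *$H$-candidate* if:

1. $Q$ is symmetric, has at most $Rd$ nonzero entries per row, and has entries in $d^{-1}\mathbb Z\cap[-d,d]$;
2. $|Q-Q^{[L]}|\le\epsilon$;
3. $Q$ is supported on pairs at distance at most $R$ in $H\cup F$, for some graph $F$ of degree at most $d^R$ whose number $f$ of edges satisfies $L^4\big(f/(pd)+1/R\big)\le\theta$.

Its loss is
$$\mathcal L(Q,L)=\tfrac1p\operatorname{tr}\big(Q^{[L]}\Sigma Q^{[L]}-2Q^{[L]}\big)=|Q^{[L]}-\Theta|_\Sigma^2-1 .$$
The empirical loss replaces $\Sigma$ by $\hat\Sigma$ in the trace.

In round $t=1,2,\dots$, draw $\lceil\epsilon^2d\log p\rceil$ fresh samples. Choose an $H_{t-1}$-candidate $(\hat Q_t,L_t)$ of least empirical loss $\hat v_t$. Add the off-diagonal support of $\hat Q_t$ to $H_{t-1}$ to obtain $H_t$. Stop at the first $t$ for which $\hat v_{t+1}\ge\hat v_t-\epsilon$, and output the graph $\hat G$ of pairs with $|(\hat Q_t)_{ij}|\ge\lambda/2$. At most $\lceil1/\epsilon\rceil+3$ rounds are allowed, and the output is empty if they run out.

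This stage uses $O(\epsilon)\,d\log p$ samples. All the graphs $H_t$ have degree at most $d^{5R}$ for large $p$.

**Lemma 7.** *Uniformly over $\mathcal K$, with probability tending to one, Stage 2 stops in time and*
$$\mathcal L(\hat Q_t,L_t)\le\mathcal L(Q,L)+3\epsilon\qquad\text{for every $H_t$-candidate }(Q,L). \tag{2}$$

**Lemma 8.** *Take a sequence of networks and outcomes satisfying (2), and apply Lemma 3 with $H=H_t$. There is a constant $C_0=C_0(a,b,\eta)$ such that*
$$\limsup\frac{2\lambda^2}{p}\Delta(G,\hat G)\le\limsup|W|^2+C_0\epsilon .$$

## 7 Conclusion & Discussion

**Remarks about Theorem 1.** Within $\mathcal K$, the conclusion of [1] holds on one side of the Ramanujan bound and fails on the other. If $a\le(1-\eta)/2$, every fixed distortion $D<1$ requires order $d\log p$ samples, and $r(D)$ varies by less than a factor of four. If $a>(1-\eta)/2$, then $r(D)$ decreases to a positive value at $D_*<1$ and jumps to zero. Letting $D\downarrow0$ in part (a) shows that exact recovery still needs at least $(2/a^2-o(1))d\log p$ samples.

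The collapse is not caused by a shortage of dense networks. When $m\ge2$ is a power of two, $\mathbb R^{m^2}$ has $m^2/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm1/m$ [18]. Let $Z$ be the Gram matrix of $h\ge2$ of these bases, whose eigenvalues are $0$ and $h$. Disjoint copies of $\eta I+(1-\eta)Z$ form a network in $\mathcal K$ for $b\ge h$. It is regular of degree $d=(h-1)m^2$, and $D_*=1/(4(h-1))$. So the critical distortion can be arbitrarily small in classes that contain $d$-regular graphs.

The theorem says nothing at $D=D_*$, and it does not identify the order of the sample complexity above $D_*$. The decoder is not computationally efficient. Our proofs also do not cover ill-conditioned networks, degrees polynomial in $p$, or Ising models.

## References

[1] A. Das, P. Netrapalli, S. Sanghavi and S. Vishwanath, "Learning Markov graphs up to edit distance," in *IEEE ISIT*, 2012.

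[2] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Memoirs of the AMS*, 2008.

[3] W. Wang, M. J. Wainwright and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," in *IEEE ISIT*, 2010.

[4] S. Misra, M. Vuffray and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," arXiv:1703.04886.

[5] J. Kelner, F. Koehler, R. Meka and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," arXiv:1905.01282.

[6] A. Anandkumar, V. Y. F. Tan, F. Huang and A. S. Willsky, "High-dimensional Gaussian graphical model selection: Walk summability and local separation criterion," *JMLR*, 2012.

[7] J. Scarlett and V. Cevher, "On the difficulty of selecting Ising models with approximate recovery," arXiv:1602.03647.

[8] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *COLT*, 2019.

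[9] Z. Hou and J. Liu, "Recovery thresholds for hidden weighted sparse graphs," arXiv:2606.14335.

[10] A. Nilli, "On the second eigenvalue of a graph," *Discrete Mathematics*, 1991.

[11] N. Srivastava and L. Trevisan, "An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification," in *SODA*, 2018.

[12] J. W. Helton, R. Rashid Far and R. Speicher, "Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints," *IMRN*, 2007.

[13] O. Ajanki, L. Erdős and T. Krüger, "Stability of the matrix Dyson equation and random matrices with correlations," *Probability Theory and Related Fields*, 2019.

[14] G. Elek, "The combinatorial cost," *L'Enseignement Mathématique*, 2007.

[15] A. Hyvärinen, "Estimation of non-normalized statistical models by score matching," *JMLR*, 2005.

[16] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

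[17] C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, "A new approach to strong convergence," arXiv:2405.16026.

[18] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, 1997.

[19] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, 2000.

## A Proofs

**Proof (Lemma 1).** (a) Let $U$ consist of the support of $v$ and its neighbors. It has $p^{o(1)}$ nodes, so the spectrum of $T_{UU}$ lies in $[0,q]$. Since $Tv$ is supported on $U$ and equals $T_{UU}v$ there, the first bound follows. The second follows from $\|v\|^4\le(v^T\Theta v)(v^T\Sigma v)$. For the third, use $\Sigma=b^{-1}\sum_{m<\ell}T^m+\Sigma T^\ell$ and note that each $T^mv$ is sparse.

(b) The product has the law of $\frac{1+\rho}2Z_1^2-\frac{1-\rho}2Z_2^2$, with $Z_1,Z_2$ independent standard normals. Its centered log moment generating function at $u$ is at most $(1+\rho^2)u^2/(2(1-2|u|))$ for $|u|<1/2$. Apply the Chernoff bound with $u=\pm t/(1+\rho^2+2t)$. □

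**Proof (Lemma 2).** Expose the permutations outward from a fixed node. During the first $p^{o(1)}$ steps, each step returns to a previously seen node with probability $p^{-1+o(1)}$. So the ball of radius $R$ contains a cycle with probability $p^{-1+o(1)}$. Two such coincidences occur among the edges at the node with probability $p^{-2+o(1)}$. Together with [17], this shows that with probability $1-o(1)$:

- the eigenvalue bound of Section 4 holds;
- deleting loops and merging edges changes the adjacency matrix by a matrix with absolute row sums at most 2;
- all but $\sqrt p$ nodes have a tree as their ball of radius $R$ in the multigraph.

On this event, $\Theta$ is the sum of $(\lambda k/p)\mathbf 1\mathbf 1^T$ and a matrix with spectrum in $[1-2\sqrt x-o(1),\,1+2\sqrt x+o(1)]$. As $k\le d$ and $2\sqrt x<1-\eta$, conditions (K1) and (K2) hold. The edge count is also immediate.

Let $\mu$ be the semicircle law with mean 1 and variance $x$. Counting closed walks in the $k$-regular tree gives $P(\Theta)_{ii}\to\int P\,d\mu$ for every fixed polynomial $P$ and every node $i$ with a tree ball. By symmetry of the tree, $P(\Theta)_{ij}$ is the same for all neighbors $j$ of $i$, and
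$$\lambda k\,P(\Theta)_{ij}=\big((\Theta-I)P(\Theta)\big)_{ii}.$$
The Stieltjes transform of the semicircle law gives $\int u^{-1}d\mu(u)=g$, so $\int(u-1)u^{-1}d\mu(u)=1-g=-xg^2$. Approximate $\Sigma e_i$ by the polynomials in Lemma 1(a). We obtain $\Sigma_{ii}\to g$ and $\sum_{j\sim i}(\Sigma_{ij}+\lambda g^2)^2\to0$ at these nodes. Each other node contributes $O(1)$ to the two sums.

The spectral distribution of $\Theta$ converges to $\mu$ by moments. All eigenvalues but one lie in $[\eta,2]$, and the last lies in $[\eta,d]$. Hence $p^{-1}\log\det\Theta\to\int\log u\,d\mu(u)$. This integral and $(g-1)/2-\log g$ both vanish at $x=0$, and both have derivative $-g^2/2$ in $x$. □

**Proof (Theorem 1(a)).** Choose $x$ slightly larger than $a^2D$, within the range of Section 4, so that $\kappa:=ca^2g^2/2<1$. Put $\rho=\lambda g$. Then $n\rho^2/2\sim\kappa\log p$.

There are $M=pk/2$ *slots* $(t,i)$. A slot *lands* in a graph if $\{i,\pi_t(i)\}$ is an edge of that graph. For some fixed $\delta\in(0,1/2)$ and large $p$, we have $s\le(1-2\delta)M$. So a successful output $\hat G$ has at most $2M$ edges, and at least $\delta M$ slots land in it.

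Let $P_0$ be the law of $n$ samples from $N(0,gI)$. Let $\Lambda$ be the graph of pairs with empirical correlation at most $-(1-\zeta)\rho$, where $\zeta>0$ is a small constant. For every network in the ensemble, the following hold with probability $1-o(1)$, uniformly.

1. *We have $\log(dP_\Theta/dP_0)\le(\kappa+\zeta)M\log p$.* The log likelihood ratio of one sample has mean
$$\tfrac12\log\det\Theta+\tfrac p2\log g-\tfrac p2+\tfrac1{2g}\operatorname{tr}\Sigma=\tfrac p4(g-1)+o(p)\sim M\rho^2/2,$$
by Lemma 2. Its variance is $\frac12\operatorname{tr}\big((I-\Sigma/g)^2\big)=O(p)$. Apply Chebyshev's inequality.

2. *At least $(1-\zeta)M$ slots land in $\Lambda$.* By Lemma 2, all but $o(M)$ edges have correlation $-(1+o(1))\rho$. Apply Lemma 1(b) and Markov's inequality.

3. *The graph $\Lambda$ has at most $p^{2-\kappa+5\zeta}$ edges.* Since $\|\Sigma\|\le1/\eta$ and $\Sigma_{ii}\ge1/b$, only $O(pd)$ pairs have correlation exceeding $\zeta\rho/2$ in magnitude. On the event that all empirical variances are accurate to $O(\lambda)$, any other pair enters $\Lambda$ only through a deviation of at least $(1-2\zeta)\rho$. By Lemma 1(b), this has probability at most $p^{-\kappa+4\zeta}$. Apply Markov's inequality.

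Now change measure using item 1, and drop the conditioning of Lemma 2 at the cost of a factor 2. Under the new measure, the permutations are uniform and independent of the data. Fix the data and the randomness of the algorithm, subject to item 3 and to $\hat G$ having at most $2M$ edges.

Success and item 2 imply that $M_1=\lfloor\delta M\rfloor$ slots land in $\hat G$, and that $M_2=\lfloor(1-\zeta-\delta)M\rfloor$ other slots land in $\Lambda$. A uniform permutation takes $m$ prescribed values with probability at most $(e/p)^m$. A union bound over the slots and their values therefore bounds the probability by
$$\frac1{M_1!}\Big(\sum_{(t,i)}\frac{e\deg_{\hat G}(i)}p\Big)^{M_1}\frac1{M_2!}\Big(\sum_{(t,i)}\frac{e\deg_{\Lambda}(i)}p\Big)^{M_2}\le e^{O(M)}\Big(\frac kp\Big)^{M_1}p^{-(\kappa-5\zeta)M_2}.$$
Multiplying by the likelihood ratio bound gives
$$\exp\big\{[-\delta(1-\kappa)+O(\zeta)+o(1)]\,M\log p\big\},$$
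which tends to zero for small $\zeta$. □

**Proof (Lemma 3).** Take the supremum, over cheap sets, of the upper limit of the number of ordered edges they contain divided by $pd$. This supremum is attained along a subsequence. To see this, choose for each $t$ a cheap set within $1/t$ of it. Choose increasing indices $p_t$ at which that set is within $2/t$ of it, its small graph has at most $pd/t$ edges and degree at most $d^{R/t}$, and its distances are at most $R/t$. The resulting diagonal sequence is cheap.

Enlarge this set to be symmetric and to contain $H$. Let $\mathcal E$ consist of the ordered edges outside it. A cheap set defined along a subsequence extends to the full sequence by empty sets. Maximality and closure under unions thus give (i).

Next, take the infimum over small $N$ of the lower limit of the number of $N$-bundles divided by $pd$. The same argument attains it along a further subsequence. Enlarging $N$ can only merge bundles, and by minimality it lowers their number by $o(pd)$. The number of bundles involved in a merger is at most twice this decrease. This proves (ii).

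If (iii) fails, then along a subsequence there are $K\to\infty$ with $K=o(R)$, and $\delta>0$, such that $\delta pd$ hidden edges lie in bundles larger than $K$. Each of them is within $K$ parallel steps of at least $K/2$ distinct unordered edges. Sample the edges of $G$ independently with probability $K^{-1/2}$. Some outcome $F$ is small and has a member within $K$ steps of at least half of these hidden edges. The ends of each such hidden edge are at distance at most $2K+1$ in $N\cup F$. They form a cheap set, contradicting (i). □

**Proof (Lemma 4).** By Lemma 3(i), we may discard the hidden edges in $\mathcal C$. Call a remaining pair $(i,j)$ *rich* if there are $L$ edge-disjoint paths of length at most $m$ from $j$ to $\{u:(i,u)\in\mathcal C\}$.

Sample the edges of $G$ independently with probability $L^{-1/(2m)}$. For a rich pair, one of its paths is sampled entirely with probability at least $1-e^{-\sqrt L}$. So some outcome is a small graph that contains such a path for at least half of the rich pairs. Those pairs form a cheap set. By Lemma 3(i), there are only $o(pd)$ rich pairs.

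For a pair that is not rich, take the edges of a maximal family of edge-disjoint paths. They meet every path in question, and hence every walk. □

**Proof (Lemma 5).** Constants in this proof may depend on $K$. Let $C$ be the restriction of $\Xi_K\Sigma$ to a cheap set $\mathcal C$. Its rows $c_i$, viewed as column vectors, are sparse and have norm $O(1)$. Writing $\beta$ for the bundle of $(i,j)$, we have
$$|C|^2=\langle\Xi_K\Sigma,C\rangle=\frac1p\sum_{(i,j)\in\mathcal E_K}\Theta_{ij}\,e_j^T\big(\Sigma+\Sigma B_\beta^T\Sigma\big)c_i .$$

*Reduction to powers of $T$.* Replace $\Sigma$ by $b^{-1}\sum_{m<\ell}T^m$ in the first term. Replace $\Sigma B_\beta^T\Sigma$ by $b^{-2}\sum_{u+v\le\ell-2}T^uB_\beta^TT^v$ in the second. By Lemma 1(a), the total error is $O(\ell^2q^\ell)$. For the first term, this uses that the rows of $W_K$ have norm $O(1)$. For the second, it uses $\|B_\beta\|=O(\lambda)$ and $d\lambda^2=O(1)$. It therefore suffices to prove, for each fixed $m$, that $p^{-1}\sum\Theta_{ij}Z_{ij}\to0$, where
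$$Z_{ij}=e_j^TT^mc_i+\frac1b\sum_{u+v=m-1}e_j^TT^uB_\beta^TT^vc_i .$$
We have $\sum Z_{ij}^2=O(p)$. By Cauchy–Schwarz, any $o(pd)$ pairs contribute $o(1)$ to $p^{-1}\sum\Theta_{ij}Z_{ij}$. So it is enough to show that $Z_{ij}=o(\lambda)$ uniformly outside such a set. For $m=0$, this follows from Lemma 3(i).

*Cutting the walks.* Let $m\ge1$ and $L=\lceil\log d\rceil$. Discard the exceptions in Lemma 4. For each remaining $(i,j)$, let $J$ be the set of edges given by that lemma, together with the edges of $\beta$. Let $\Theta_J$ and $T_J=-\Theta_J/b$ be the symmetric restrictions to $J$. Then
$$\|T_J\|=O(L\lambda),\qquad e_j^T(T-T_J)^mc_i=0 .$$
Expand the power and apply Lemma 1(a) to the terms with at least two factors $T_J$. This gives
$$Z_{ij}=-\frac1b\sum_{u+v=m-1}\ \sum_{\substack{\{i',j'\}\in J\\(i',j')\notin\beta}}(T^u)_{jj'}\,\Theta_{i'j'}\,(T^vc_i)_{i'}+O(L^2\lambda^2), \tag{3}$$
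where the inner sum is over ordered pairs. Terms in which $(T^u)_{jj'}$ or $(T^vc_i)_{i'}$ has magnitude at most $L^{-2}$ contribute $O(\lambda/L)$ in total.

*The large terms.* Form $N'$ by adding two families of pairs to $N$. The first consists of all $\{j,j'\}$ with $|(T^u)_{jj'}|>L^{-2}$ for some $u<m$. The second consists of all $\{i,i'\}$ at distance at most $m+1$ in $G$ with $|(T^vc_i)_{i'}|>L^{-2}$ for some $v<m$. We have added $O(pL^4)$ edges and increased degrees by $d^{O(1)}$, so $N'$ is small.

Any term of (3) not yet bounded comes from an edge $(i',j')\notin\beta$ that is $N'$-parallel to $(i,j)$. If $(i',j')$ is not hidden, then $(i,j)$ belongs to the cheap set of pairs that are $N'$-parallel to an edge outside $\mathcal E$. This happens for $o(pd)$ hidden edges, by Lemma 3(i). If $(i',j')$ is hidden, then $\beta$ is not an $N'$-bundle. This happens for $o(pd)$ members of $\mathcal E_K$, by Lemma 3(ii). For all other pairs, $Z_{ij}=O(\lambda/L+L^2\lambda^2)=o(\lambda)$.

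This proves the first assertion, and the second follows by Cauchy–Schwarz. Finally, $S_K$ is cheap, so
$$|\Xi_K|_\Sigma^2=\langle\Xi_K\Sigma,W_K\rangle+o(1)\le|\Xi_K|_\Sigma|W_K|_\Sigma+o(1).$$
Since $|W_K|_\Sigma\le b\lambda\sqrt{d/\eta}$, the last assertion follows. □

**Proof (Theorem 2).** By Lemma 3(iii), it suffices to bound $|W_K|^2$ for each fixed $K$. Write $S=S_K$. Pass to any subsequence along which
$$|W_K|^2\to x,\qquad\langle S,I\rangle\to\sigma,\qquad\langle S,\Sigma\rangle\to y .$$
For fixed $K'\ge K$, put $\Xi=\Xi_{K'}$ and
$$Q=\Theta-\Xi=Q_{K'}+(W-W_{K'}),\qquad z=\tfrac1p\operatorname{tr}(SQ\Sigma Q).$$

*An upper bound on $z$.* Since $Q\Sigma=I-\Xi\Sigma$,
$$z=\langle S,Q\rangle-\langle\Xi\Sigma,SQ\rangle .$$
The matrix $SQ_{K'}$ is cheap and bounded in $|\cdot|$. By Lemma 5, the last inner product is therefore $O(K)\,|W-W_{K'}|+o(1)$, with a constant independent of $K'$.

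The matrix $\Theta-W_{K'}$ has unit diagonal and off-diagonal entries $O(\lambda)$. The rows of $S$ have bounded $\ell_1$ norm, so $\langle S,\Theta-W_{K'}\rangle\to\sigma$. Also $S_{K'}\succeq S\succeq0$, so $\langle S,S_{K'}\rangle\ge|S|^2\ge\langle S,I\rangle^2$. Hence
$$\limsup_{K'\to\infty}\ \limsup_p\ z\le\sigma(1-\sigma). \tag{4}$$

*Two lower bounds on $z$.* Lemma 5 gives $p^{-1}\operatorname{tr}(SQ\Sigma)\to\sigma$. Applying Cauchy–Schwarz to $S^{1/2}Q\Sigma^{1/2}$ and $S^{1/2}\Sigma^{1/2}$ yields $\sigma^2\le yz+o(1)$.

Next put $A=\Sigma Q=I-(\Xi\Sigma)^T$ and $Y_\beta=\Sigma^{1/2}QB_\beta\Sigma^{1/2}$. Transposition permutes the bundles of size at most $K$. Summing over these bundles, and writing $\|\cdot\|_F$ for the Frobenius norm, we get
$$\frac1p\sum_\beta\operatorname{tr}(AB_\beta AB_\beta^T)=\frac1p\sum_\beta\operatorname{tr}(Y_\beta Y_{\beta^T})\le\frac1p\sum_\beta\|Y_\beta\|_F^2=z .$$
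The left side equals
$$\frac1p\sum_\beta\ \sum_{(i,j),(i',j')\in\beta}A_{ii'}\Theta_{i'j'}A_{j'j}\Theta_{ij}.$$
It involves $A$ only on pairs at distance at most $K$ in $N$. Let $E$ be the restriction of $A-I$ to those pairs. Its entries are bounded, and $|E|\to0$ by Lemma 5. Replacing $A$ by $I$ changes the sum by at most
$$O(K\lambda^2d)\cdot\frac1p\sum_i\max_u\big(|E_{iu}|+|E_{ui}|\big)=O(|E|)\to0 .$$
After that replacement the sum is $|W_K|^2$. Thus $x\le z+o(1)$. Combining both bounds with (4),
$$x\le\sigma(1-\sigma),\qquad\sigma^2\le y\,\sigma(1-\sigma). \tag{5}$$

*Part (a).* For $0\le h<\eta$, the matrix $\Theta-hI$ satisfies (K2) with $\eta-h$ in place of $\eta$. It has the same hidden edges, bundles and $W$. Lemma 5 does not use the value of the diagonal. Repeating the argument for this matrix gives $x\le\sigma_h(1-h-\sigma_h)\le(1-h)^2/4$, where $\sigma_h$ is its analogue of $\sigma$. Let $h\uparrow\eta$.

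*Part (b).* Lemma 5 with $C=I$ gives $-\langle W_K,\Sigma\rangle\to y$. Split each bundle of size at most $K$ into *pieces*, namely its components under $\Gamma_3$-parallelism. Let $B_\omega$ be the restriction of $\Theta$ to a piece $\omega$. If $(i,j)$ and $(i',j')$ lie in different pieces of a bundle, then $|\Sigma_{ii'}|$ or $|\Sigma_{jj'}|$ is below $3d^{-1/4}$. Therefore
$$\frac1p\sum_\omega\operatorname{tr}(\Sigma B_\omega\Sigma B_\omega^T)\to y .$$

Hidden edges are not in $H$, so only $o(pd)$ pieces contain a $\gamma\lambda$-visible edge. Since $|\Sigma|\le1/\eta$, those pieces contribute $o(1)$ to $\langle W_K,\Sigma\rangle$.

Consider any other piece, with row set $U$ and column set $V$. Both sets are $\Gamma_3$-connected and have at most $K$ nodes. Every direction supported on $U$ or $V$ is within $O(1/d)$ of the direction of a probe. The blocks $\Sigma_{UU}$ and $\Sigma_{VV}$ have spectrum in $[1/b,1/\eta]$. Invisibility thus gives
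$$\|\Sigma_{UU}^{-1/2}\Sigma_{UV}\Sigma_{VV}^{-1/2}\|\le(\gamma+o(1))\lambda .$$
The matrix $B_\omega$ has rank at most $\#\omega$. By duality of the operator and nuclear norms,
$$\Big|\sum_{(i,j)\in\omega}\Theta_{ij}\Sigma_{ij}\Big|\le(\gamma+o(1))\,\lambda\sqrt{\#\omega}\,\sqrt{\operatorname{tr}(\Sigma B_\omega\Sigma B_\omega^T)} .$$
Sum over pieces and use $\lambda^2\#\mathcal E_K\le p|W_K|^2$. Cauchy–Schwarz gives $y\le\gamma\sqrt{xy}$, so $y\le\gamma^2x$.

If $x>0$, then (5) gives $0<\sigma<1$ and
$$\sigma\le y(1-\sigma)\le\gamma^2\sigma(1-\sigma)^2 .$$
Hence $\sigma\le1-1/\gamma\le1/2$, and $x\le\sigma(1-\sigma)\le(\gamma-1)/\gamma^2$. □

**Proof (Lemma 6).** Each row of $\Sigma$ has norm at most $1/\eta$, so $\Gamma_1$ has degree $O(\sqrt d)$. There are at most $d^{4R}$ $\Gamma_1$-probes at each node. By Lemma 1(b), with probability tending to one, $\Gamma_3\subseteq\hat\Gamma\subseteq\Gamma_1$ and all these probes have empirical variance correct to a factor $1+O(\lambda)$. We work on this event.

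Fix witnessing probes for a visible edge. The edge can fail to be linked only if their normalized empirical covariance deviates by at least $\xi\lambda/2$. This has probability $p^{-\Omega(1)}$. By Markov's inequality, only $o(pd)$ visible edges are not linked.

Call $i,j$ *remote* if all pairs of $\Gamma_1$-probes at them have correlation at most $\xi\lambda/2$ in magnitude. Linking a remote pair requires a deviation of at least $(\gamma_1+\xi)\lambda$ for some pair of probes. By Lemma 1(b), this has probability at most
$$d^{8R}\,p^{-(1+\xi/\gamma_1)^2+o(1)}=p^{-1-\Omega(1)} .$$
So, with probability tending to one, only $o(p)$ nodes have a remote link.

If $i,j$ are not remote, then $|\Sigma_{i'j'}|\ge\xi\lambda/(2bR)$ for some $i',j'$ within distance $R$ of $i,j$ in $\Gamma_1$. For a given $i$, this leaves at most $d^{2R}\,O(R^2d)\le d^{4R}$ choices of $j$. Hence the deletion step affects only nodes with a remote link. It removes $o(pd)$ edges of $G$. □

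**Proof (Lemma 7).** Condition on the earlier rounds, and let $m\ge\epsilon^2d\log p$ be the batch size. Given $F$, each row of a candidate has at most $d^{6R^2}$ available positions. Since $R^5\log d\le\log p$, the number of possible matrices is at most $\exp(pd\log p/R)$ for large $p$. There are at most $p^{2f}$ graphs with $f$ edges. So the number of candidates with given $f$ and $L$ is at most $\exp(2\theta pd\log p/L^4)$.

We use the following inequality of Laurent and Massart [19]. For $w_i\ge0$ and independent standard normals $Z_i$,
$$P\Big(\sum w_i(Z_i^2-1)\le-t\Big)\le\exp\Big(-\frac{t^2}{4\sum w_i^2}\Big).$$
For a fixed candidate, the empirical loss minus the true loss has this form, with $\sum w_i^2\le L^4/(\eta^2mp)$. It is below $-\epsilon$ with probability at most $\exp(-4\theta pd\log p/L^4)$.

There are at most $pdR$ choices of $(f,L)$, and $\theta/L^4\ge1/R$. By a union bound, with probability tending to one, no candidate has empirical loss more than $\epsilon$ below its true loss.

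Let $v_t$ be the least true loss in round $t$. Apply Chebyshev's inequality to a candidate attaining it. With probability tending to one, in every round,
$$\mathcal L(\hat Q_t,L_t)-\epsilon\le\hat v_t\le v_t+\epsilon .$$
The pair $(0,1)$ is a candidate for large $p$, so $-1-\epsilon\le\hat v_t\le0$. The procedure therefore stops in time. At the stopping index,
$$\mathcal L(\hat Q_t,L_t)\le\hat v_t+\epsilon\le\hat v_{t+1}+2\epsilon\le v_{t+1}+3\epsilon,$$
which is (2). □

**Proof (Lemma 8).** Fix $K$ with $\limsup|W-W_K|<\epsilon$. Round the entries of $Q_K$ toward zero, to multiples of $1/d$, to obtain $Q'$. Then $Q'$ is cheap, has $O(Kd)$ nonzero entries per row, and satisfies $|Q'-Q_K|\to0$. We claim that $(Q',L)$ is an $H$-candidate for some constant $L$ and all large $p$. Conditions 1 and 3 hold for every constant $L$, so only condition 2 needs proof.

A symmetric matrix $A$ satisfies $|A-A^{[L]}|\le|A^2|/L$. Lemma 1(a) gives $|\Theta^2|=O(1)$, and $S_K$ has bounded operator norm. It remains to approximate $W$.

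Apply Lemma 4 with $m=3$ and $\mathcal C$ the diagonal. It holds for every sequence $L\to\infty$. So, for a large enough constant $L_0$, all but an arbitrarily small multiple of $pd$ hidden edges have the following property: a set of at most $3L_0$ edges meets all walks of length three between their ends. Let $W'$ be the restriction of $W$ to the edges with this property. Each of them has $O(L_0d)$ such walks, so
$$|W'^2|^2=\tfrac1p\operatorname{tr}W'^4=O(\lambda^4d^2L_0)=O(L_0).$$
Choose $L_0$ so that $\limsup|W-W'|<\epsilon/4$. Clipping $\Theta$ and $W'$ at a large constant now puts $Q'$ within $\epsilon$ of a symmetric matrix of bounded operator norm. This proves the claim.

In the next three displays, $p$ is large and the implied constants depend only on $a,b,\eta$. Since $\Theta-Q_K=\Xi_K+(W-W_K)$, we have
$$|Q'^{[L]}-\Theta|_\Sigma\le|\Xi_K|_\Sigma+O(\epsilon).$$
Put $E=\hat Q_t-Q_K$. Inequality (2), condition 2 for $\hat Q_t$, and the bound on $|\Xi_K|_\Sigma$ in Lemma 5 give
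$$|E-\Xi_K|_\Sigma^2\le|\Xi_K|_\Sigma^2+O(\epsilon).$$
The matrix $E$ is cheap, because $H=H_t$ contains the off-diagonal support of $\hat Q_t$. Its rows are sparse, so $|E|^2\le b|E|_\Sigma^2=O(1)$. Lemma 5 shows that the cross term $\langle\Xi_K\Sigma,E\rangle$ tends to zero. Hence
$$|E|^2\le b|E|_\Sigma^2=O(\epsilon).$$

Off the diagonal, $\Theta-W$ has magnitude at least $\lambda$ on edges that are not hidden, and is zero elsewhere. Moreover, $\hat Q_t=(\Theta-W)+E-S_K$. So a misclassified ordered pair must be hidden, or have $|E_{ij}|\ge\lambda/4$, or have $|(S_K)_{ij}|\ge\lambda/4$. Counting the three cases gives
$$2\Delta(G,\hat G)\le\frac{p|W|^2}{\lambda^2}+\frac{16p|E|^2}{\lambda^2}+O\Big(\frac{Kp}\lambda\Big).$$
Multiply by $\lambda^2/p$ and let $p\to\infty$. □

**Proof (Theorem 1(b)).** If $D>D_*$, skip Stage 1 and put $x_0=(1-\eta)^2/4$.

If $D<D_*$, choose $c_1\in(r(D),c)$. Then $\gamma_1=\sqrt{2/c_1}/a<g(a^2D)$. Choose $\gamma$ with $\max\{1,\gamma_1\}<\gamma<g(a^2D)$, and put $x_0=(\gamma-1)/\gamma^2$.

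In both cases $x_0<a^2D$, since $(\gamma-1)/\gamma^2$ increases on $[1,2]$. Choose $\epsilon$ so small that $x_0+C_0\epsilon<a^2D$ and the decoder uses at most $\lfloor cd\log p\rfloor$ samples.

The events in Lemma 7 and, when Stage 1 is used, Lemma 6 have probability tending to one uniformly over $\mathcal K$. Suppose that for infinitely many $p$, some network and some outcome in these events have $\Delta(G,\hat G)\ge s$. Apply Lemma 3 to that sequence with $H=H_t\supseteq H_0$. Theorem 2 and Lemma 8 give
$$a^2D\le\limsup\frac{2\lambda^2}p\Delta(G,\hat G)\le x_0+C_0\epsilon,$$
a contradiction. So, for all large $p$, the decoder succeeds on these events for every network in $\mathcal K$. □
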